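# ALMOST EVERYWHERE CONVERGENT PROXIMAL POINT ALGORITHMS FOR CONSTRAINED MINIMIZATION PROBLEMS IN REFLEXIVE FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid proximal point algorithms force convergence in norm. We show that, for solvable convex problems in reflexive spaces of functions, one can also force convergence almost everywhere. In $L^p$, $1<p<\infty$, it is enough to relax each step pointwise, in the dual variable, by a factor in $[1-\varepsilon,1]$. The convergence is then dominated, and the usual bound on the weighted sum of the objective errors is kept up to the factor $1+\varepsilon$. Another, nonconstructive, algorithm satisfies analogues of the martingale inequalities of Doob and Lépingle in $L^p$. In contrast, every deterministic proximal method in $L^2[0,1]$ which always converges in norm to the nearest minimizer diverges almost everywhere for some convex function. Finally, if $X$ is a reflexive function lattice, a deterministic proximal method can guarantee dominated convergence in $L^p([0,1];X)$ if and only if $X$ has the Hardy–Littlewood property.

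2020 *Mathematics Subject Classification*: 47J25, 90C25, 46E30, 60G42.

*Key words and phrases*: Proximal point algorithm, Relatively nonexpansive mapping, Almost everywhere convergence, Maximal inequality, Hardy–Littlewood property.

## 1. INTRODUCTION

Let $f$ be a proper lower semicontinuous convex function on a real Hilbert space $H$, and suppose that $f$ attains its minimum. The *proximal point algorithm*

$$x_{n+1}=\operatorname*{argmin}_{v\in H}\Big\{\lambda_nf(v)+\tfrac12\|v-x_n\|^2\Big\},\qquad \lambda_n\ge a>0,\tag{1}$$

converges weakly to a minimizer, by a theorem of Rockafellar [26]. Güler [16] showed that it need not converge strongly. The accelerated method FISTA [6] is now known to behave in the same way [7, 14], and Bauschke and Tung [5] showed that Cesàro means do not restore strong convergence for firmly nonexpansive iterations.

Strong convergence can be forced by changing the algorithm. Kamimura and Takahashi [17] did so by averaging with $x_0$, and Solodov and Svaiter [28] by projecting $x_0$ onto the intersection of two half-spaces. Bauschke and Combettes [4] turned the second device into a general weak-to-strong principle, and Kamimura and Takahashi [18] carried it to Banach spaces. Ceng, Huang and Liou [11] then treated a convex function $f$ together with a relatively nonexpansive mapping $S$ in a uniformly convex and uniformly smooth space. Their iteration ends with

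$$x_{n+1}=\Pi_{H_n\cap W_n}x_0,\tag{2}$$

where $\Pi$ is the generalized projection and $H_n,W_n$ are convex sets containing all solutions. It converges strongly to the generalized projection of $x_0$ onto $(\partial f)^{-1}0\cap F(S)$.

In applications the unknown is usually a function, such as a control depending on time or a decision depending on a random scenario. Norm convergence does not imply that the computed values $x_n(\omega)$ converge at any point $\omega$. It gives only an almost everywhere convergent subsequence, which depends on the problem. Classical pointwise theorems for iterates, such as Stein's [29], concern special linear operators, and they fail for general linear contractions of $L^2$ [10]. To our knowledge, no algorithm has been shown to converge almost everywhere for general convex problems, even in $L^2[0,1]$.

In this paper we construct such algorithms and determine their limitations. All problems are assumed to have a solution, and $1<p<\infty$.

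(a) In every reflexive function space, with a suitable equivalent norm, a modified hybrid algorithm converges in norm and almost everywhere. Its limit is at most $1+\varepsilon$ times as far from $x_0$ as the nearest solution (Theorem 3.2).

(b) The factor $1+\varepsilon$ cannot be replaced by $1$. In $L^2[0,1]$, every deterministic method which always converges in norm to the nearest minimizer diverges almost everywhere for some $f$ (Theorem 5.2). This applies to (2).

(c) In $L^p$ there is a weak-to-pointwise principle. Any iteration with a Fejér-type inequality for the Bregman distance of $\frac1p\|\cdot\|_p^p$ becomes dominatedly convergent, hence norm convergent, after a slight pointwise relaxation (Theorem 4.1). For $p=2$ the point $y_n$ proposed by the iteration is replaced by
$$x_{n+1}(\omega)=x_n(\omega)+\rho_n(\omega)\big(y_n(\omega)-x_n(\omega)\big),\qquad 1-\varepsilon\le\rho_n(\omega)\le1 .$$
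We apply this to the problem of [11] in $L^p$, and to FISTA in $L^2$, which keeps its $O(1/n^2)$ bound up to the factor $1+\varepsilon$.

(d) In $L^p$ there is an algorithm, obtained nonconstructively, with
$$\Big\|\sup_n|x_n-x_0|\Big\|_p\le\Big(\frac p{p-1}+\varepsilon\Big)\operatorname{dist}(x_0,\Sigma),$$
where $\Sigma$ is the solution set. Its pointwise $r$-variation belongs to $L^p$ for all $r>2$ (Theorem 4.5). For deterministic methods in $L^p[0,1]$, the constant $p/(p-1)$ and the range $r>2$ are optimal. For a reflexive function lattice $X$, such methods can guarantee dominated convergence in $L^p([0,1];X)$ exactly when $X$ has the Hardy–Littlewood property (Theorem 5.3).

Several ingredients come from elsewhere. The auxiliary sequences in (a) and (c) are play operators, and we use their dissipation inequality from the theory of hysteresis [33]. The use of the running maximum was suggested by the pathwise proof of Doob's inequality in [2]. Retaining all previous half-spaces is the shrinking projection idea of [30], and choosing points in nested convex sets is studied as convex body chasing [3]. The passage between martingale bounds and deterministic strategies by minimax is known in online learning [1, 25]. The lower bounds use a resisting oracle in the sense of [22].

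## 2. PRELIMINARIES

Throughout, $(\Omega,\mu)$ is a $\sigma$-finite measure space, $1<p<\infty$, $q=p/(p-1)$ and $0<\varepsilon\le1$. All spaces are real.

By a *function space* we mean a Banach space $E$ of classes of measurable functions on $\Omega$ for which there is a finite measure $\nu$, equivalent to $\mu$, such that
$$\|x\|_{L^1(\nu)}\le\|x\|,\qquad x\in E .$$
Lebesgue, Orlicz and Sobolev spaces are examples. We call $E$ a *function lattice* if it is also a Banach lattice under the pointwise operations. If $X$ is a reflexive function lattice on $\Omega$, then $L^p([0,1];X)$ is one on $[0,1]\times\Omega$. A sequence in a function lattice converges *dominatedly* if it converges almost everywhere and $\sup_n|x_n|\in E$.

A norm is *locally uniformly convex* if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. Such a norm is strictly convex and has the Kadec–Klee property. Every reflexive space has an equivalent smooth and locally uniformly convex norm [31].

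For a smooth norm, let $J$ be the normalized duality mapping and put $\phi(v,x)=\|v\|^2-2\langle v,Jx\rangle+\|x\|^2$. A mapping $S:C\to C$ with fixed point set $F(S)$ is *relatively nonexpansive* if $\phi(u,Sx)\le\phi(u,x)$ for $u\in F(S)$ and $x\in C$, and if $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$ imply $z\in F(S)$. Our problem is to find a point of $\Sigma$ under the following assumption.

**(P)** $C\subset E$ is closed and convex, $f:E\to(-\infty,\infty]$ is proper, lower semicontinuous and convex, $S:C\to C$ is relatively nonexpansive, $f^*=\inf_Cf$ is finite, and
$$\Sigma=\{u\in F(S):f(u)=f^*\}\neq\emptyset .$$

The choice $S=I$ gives the minimization of $f$ over $C$.

Put $\alpha_i=2^{-i-1}\varepsilon$ for $i\ge1$, so that $\sum_i\alpha_i=\varepsilon/2$. Define
$$Q_1(t)=\max\{t,0\},\qquad Q_2(t)=\min\{t,0\},\qquad Q_i(t)=\operatorname{sgn}(t)\max\{|t|-1/i,0\}\quad(i\ge3).$$
These functions are nondecreasing and $1$-Lipschitz. If $c'=c+Q_i(t-c)$, then $c'$ lies between $c$ and $t$, and $Q_i(t-c')=0$. Moreover,

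$$c'\ne c\quad\Longrightarrow\quad t-c'=\begin{cases}0,&i=1,2,\\ \operatorname{sgn}(c'-c)/i,&i\ge3.\end{cases}\tag{3}$$

For real $t,s$ and for $u,x\in L^p(\mu)$ let
$$jt=|t|^{p-1}\operatorname{sgn}t,\qquad \beta(t,s)=\frac{|t|^p}p-ts+\frac{|s|^q}q,\qquad D(u,x)=\int\beta(u,jx)\,d\mu .$$
Thus $D$ is the Bregman distance of $\frac1p\|\cdot\|_p^p$, and $D(u,x)=\frac12\|u-x\|^2$ when $p=2$. The function $\beta$ is nonnegative and vanishes only for $s=jt$. It is convex in $s$, with derivative $j^{-1}s-t$. By Young's inequality there is a constant $c_p$ with

$$|s|^q\le c_p\big(\beta(t,s)+|t|^p\big),\qquad |t|^p\le c_p\big(\beta(t,s)+|s|^q\big).\tag{4}$$

The *$r$-variation* of a finite or infinite real sequence $t=(t_n)$ is
$$V_r(t)=\sup_{n_0<\dots<n_k}\Big(\sum_{l=1}^k|t_{n_l}-t_{n_{l-1}}|^r\Big)^{1/r}.$$
For sequences of functions it is taken pointwise. A sequence with finite $r$-variation converges.

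All martingales below are defined on finite probability spaces. For a function lattice $X$, let $\Delta_p(X)\le\infty$ be the least constant such that
$$\mathbb E\Big\|\max_{n\le N}|M_n|\Big\|^p\le\Delta_p(X)^p\,\mathbb E\|M_N\|^p$$
for all $X$-valued martingales. Finiteness of $\Delta_p(X)$ is the martingale form of the *Hardy–Littlewood property*; see [15, 27, 32]. Doob's inequality and its sharpness give $\Delta_p(\mathbb R)=p/(p-1)$. By Fubini's theorem,

$$\Delta_p(L^p(\mu))\le\frac p{p-1},\qquad \Delta_p\big(L^p([0,1];X)\big)\le\Delta_p(X).\tag{5}$$

The following lemmas will be used.

**Lemma 2.1.** *In a reflexive function lattice, a norm bounded monotone sequence converges in norm to its pointwise limit, and dominated convergence implies norm convergence.*

*Proof.* Bounded monotone sequences in reflexive Banach lattices converge in norm [21, §1.c], and the embedding in $L^1(\nu)$ identifies the limit. If $\{x_n\}$ converges dominatedly, it follows that the functions $\sup_{k,l\ge n}|x_k-x_l|$ belong to the lattice. They decrease to $0$, so their norms tend to $0$. ∎

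**Lemma 2.2.** *Let $E$ be smooth and locally uniformly convex, and assume* (P). *If $y_n\to\bar x$, $C\ni z_n\to\bar x$ and $\phi(y_n,Sz_n)\le\phi(y_n,z_n)$, then $\bar x\in F(S)$.*

*Proof.* Put $s_n=Sz_n$. We have $(\|y_n\|-\|s_n\|)^2\le\phi(y_n,s_n)\le\phi(y_n,z_n)\to0$. Hence $\|s_n\|\to\|\bar x\|$ and $\langle\bar x,Js_n\rangle\to\|\bar x\|^2$. If $\bar x\ne0$, then
$$\|\bar x+s_n\|\ge\langle\bar x+s_n,Js_n\rangle/\|s_n\|\to2\|\bar x\|.$$
So $s_n\to\bar x$ whether or not $\bar x=0$, and $z_n-Sz_n\to0$. ∎

**Lemma 2.3.** *Let $g$ be proper, lower semicontinuous and convex on $L^p(\mu)$. Then $g+D(\cdot,x)$ has a unique minimizer $z$, and*
$$g(z)+D(z,x)+D(v,z)\le g(v)+D(v,x),\qquad v\in L^p(\mu).$$

*Proof.* The function is coercive and strictly convex. At its minimizer $jx-jz\in\partial g(z)$, and $D(v,x)-D(v,z)-D(z,x)=\langle v-z,jz-jx\rangle$. ∎

**Lemma 2.4.** (Lépingle [20], Qian [23]). *For $r>2$ and $1\le s<\infty$ there is a constant $c_{r,s}$ such that $\mathbb EV_r(M)^s\le c_{r,s}\mathbb E\max_n|M_n|^s$ for all real martingales. For the simple random walk, $V_2(M_0,\dots,M_N)/\sqrt N\to\infty$ in probability; hence $\mathbb EV_2(M)^p/\mathbb E|M_N|^p$ is unbounded.*

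**Lemma 2.5.** (Garsia and Neveu; see [12, Chapter VI]). *Let $0=Z_{-1}\le Z_0\le\dots\le Z_N$ be adapted to a filtration $(\mathcal G_n)$, and let $Y\ge0$. If $\mathbb E[Z_N-Z_{n-1}\mid\mathcal G_n]\le\mathbb E[Y\mid\mathcal G_n]$ for $0\le n\le N$, then $\mathbb EZ_N^p\le p^p\,\mathbb EY^p$.*

**Lemma 2.6.** (Menshov; see [19]). *There are an orthonormal system $\{\varphi_i\}_{i\ge0}$ in $L^2[0,1]$ and numbers $a_i$ with $\sum_{i\ge1} a_i^2\le1$ such that $\sum_{i\ge1}a_i\varphi_i$ diverges almost everywhere.*

## 3. AN ALMOST EVERYWHERE CONVERGENCE THEOREM

In this section $E$ is a reflexive function space with a smooth and locally uniformly convex norm. We start at the origin. For another starting point, one translates the sets $K_n$ before selecting a point from them. Consider the scheme

$$\begin{aligned}
&x_0=0,\qquad K_0=E,\\
&\tilde x_n=\operatorname*{argmin}_{v\in C}\big\{\lambda_nf(v)+\tfrac12\|v-x_n\|^2\big\},\\
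&K_{n+1}=\big\{v\in K_n:\langle v-\tilde x_n,J(x_n-\tilde x_n)\rangle\le0,\ \ \phi(v,S\tilde x_n)\le\phi(v,\tilde x_n)\big\},\\
&x_{n+1}\in K_{n+1},\qquad n=0,1,2,\dots,
\end{aligned}\tag{6}$$

where $\lambda_n\ge a>0$. We first record what holds for every choice in the last line.

**Lemma 3.1.** *Assume* (P). *Then each $K_n$ is closed and convex and contains $\Sigma$. If $x_n\to\bar x$ in norm, then $\bar x\in\Sigma$ and $f(\tilde x_n)\to f^*$.*

*Proof.* The point $\tilde x_n$ exists and is unique by reflexivity and strict convexity. Both inequalities defining $K_{n+1}$ are affine in $v$. The optimality condition for $\tilde x_n$ gives

$$0\le\lambda_n\big(f(\tilde x_n)-f^*\big)\le\langle\tilde x_n-u,J(x_n-\tilde x_n)\rangle,\qquad u\in\Sigma .\tag{7}$$

Since $S$ is relatively nonexpansive, $\Sigma\subset K_n$ follows by induction.

From $x_{n+1}\in K_{n+1}$ we obtain $\|x_n-\tilde x_n\|^2\le\langle x_n-x_{n+1},J(x_n-\tilde x_n)\rangle$, so $\|x_n-\tilde x_n\|\le\|x_n-x_{n+1}\|$. If $x_n\to\bar x$, then $\tilde x_n\to\bar x$, and (7) gives $f(\tilde x_n)\to f^*$. Thus $\bar x\in C$ and $f(\bar x)=f^*$. Lemma 2.2, with $y_n=x_{n+1}$ and $z_n=\tilde x_n$, shows that $\bar x\in F(S)$. ∎

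Our first algorithm chooses $x_{n+1}$ by a projection with a small pointwise memory. Put $c_{i,0}=0$ for $i\ge3$, and define

$$\begin{aligned}
&h_n(\omega,t)=\sum_{i\ge3}\alpha_i\arctan\big(c_{i,n}(\omega)+Q_i(t-c_{i,n}(\omega))\big),\\
&x_{n+1}\in\operatorname*{argmin}_{v\in K_{n+1}}\Big\{\|v\|+\int_\Omega\int_0^{v(\omega)}h_n(\omega,t)\,dt\,d\nu(\omega)\Big\},\\
&c_{i,n+1}=c_{i,n}+Q_i(x_{n+1}-c_{i,n}).
\end{aligned}\tag{8}$$

The function $h_n$ is continuous and nondecreasing in $t$, and $|h_n|\le\varepsilon/4$. Hence the functional in (8) is convex, continuous and coercive, and a minimizer exists.

**Theorem 3.2.** *Let $E$ be a reflexive function space with a smooth and locally uniformly convex norm, and assume* (P). *Then the sequence generated by* (6) *and* (8) *converges in norm and almost everywhere to a point $\bar x\in\Sigma$, and $\|\bar x\|\le(1+\varepsilon)\operatorname{dist}(0,\Sigma)$.*

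*Proof.* We proceed in three steps.

Step 1. The sequence is bounded. Put $\theta_n=\sum_{i\ge3}\alpha_i\arctan c_{i,n}$, so that $\theta_0=0$ and $\theta_{n+1}(\omega)=h_n(\omega,x_{n+1}(\omega))$. Compare the minimizer in (8) with the points of a segment issuing from it. Convexity of the norm and differentiation of the integral give

$$\|x_n\|\le\|v\|+\int\theta_n(v-x_n)\,d\nu,\qquad v\in K_n .\tag{9}$$

This is trivially true for $n=0$ as well. Since $|\theta_n|\le\varepsilon/4$ and $\Sigma\subset K_n$,

$$\|x_n\|\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\operatorname{dist}(0,\Sigma)\le(1+\varepsilon)\operatorname{dist}(0,\Sigma).\tag{10}$$

Step 2. The sequence converges almost everywhere. Take $v=x_{n+1}$ in (9) and sum over $n<N$. Summation by parts yields

$$\int\sum_{n<N}x_{n+1}(\theta_{n+1}-\theta_n)\,d\nu
=\int\theta_Nx_N\,d\nu-\sum_{n<N}\int\theta_n(x_{n+1}-x_n)\,d\nu\le2\|x_N\| .\tag{11}$$

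Let $d_{i,n}=\arctan c_{i,n+1}-\arctan c_{i,n}$. By (3), pointwise,
$$x_{n+1}d_{i,n}=\frac{|d_{i,n}|}i+c_{i,n+1}d_{i,n}\ge\frac{|d_{i,n}|}i+\int_{c_{i,n}}^{c_{i,n+1}}\frac{s\,ds}{1+s^2}.$$
For $n<N$ the last integrals add up to $\frac12\log(1+c_{i,N}^2)\ge0$. Therefore (10) and (11) imply
$$\sum_{i\ge3}\frac{\alpha_i}i\int\sum_{n\ge0}|d_{i,n}|\,d\nu<\infty .$$
So for almost every $\omega$ and every $i$, the sequence $\{c_{i,n}(\omega)\}_n$ has a limit in $[-\infty,\infty]$.

We have $|x_n-c_{i,n}|\le1/i$, and $\liminf_n|x_n|<\infty$ almost everywhere by Fatou's lemma. Hence these limits are finite, and $\limsup_nx_n-\liminf_nx_n\le2/i$ for every $i\ge3$. Thus $x_n$ converges almost everywhere to a finite function $\bar x$.

Step 3. The sequence converges in norm. It is relatively weakly compact in $E$, hence in $L^1(\nu)$. By the theorems of Dunford–Pettis and Vitali, $x_n\to\bar x$ in $L^1(\nu)$. Every weak cluster point in $E$ therefore equals $\bar x$. So $\bar x\in E$, $x_n\rightharpoonup\bar x$, and $\bar x\in K_n$ for all $n$.

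Now (9) with $v=\bar x$ gives $\limsup_n\|x_n\|\le\|\bar x\|$, and the Kadec–Klee property gives $x_n\to\bar x$. Lemma 3.1 and (10) finish the proof. ∎

## 4. DOMINATED CONVERGENCE THEOREMS

In $L^p(\mu)$ the sets $K_n$ can be dispensed with. We describe a rule which, given the current iterate $x_n$ and a proposed next point $y_n\in L^p(\mu)$, returns $x_{n+1}$.

Fix integers $2=k_0\le k_1\le\cdots$ tending to infinity as slowly as desired. At step $n$ the rule stores $k_n$ auxiliary functions $\gamma_{i,n}$. Write $\xi_n=jx_n$. Take any $x_0\in L^p(\mu)$, put $\gamma_{1,0}=\gamma_{2,0}=\xi_0$, and define pointwise

$$\begin{aligned}
&\xi_{n+1}+\sum_{i\le k_n}\alpha_iQ_i(\xi_{n+1}-\gamma_{i,n})=jy_n,\\
&\gamma_{i,n+1}=\begin{cases}\gamma_{i,n}+Q_i(\xi_{n+1}-\gamma_{i,n}),&i\le k_n,\\ \xi_{n+1},&k_n<i\le k_{n+1}.\end{cases}
\end{aligned}\tag{12}$$

The left side of the first equation is a continuous piecewise linear function of the scalar $\xi_{n+1}(\omega)$, with slopes in $[1,1+\varepsilon/2]$. It takes the value $\xi_n$ at $\xi_n$, because $Q_i(\xi_n-\gamma_{i,n})=0$. So the solution is unique and measurable, and

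$$jx_{n+1}=jx_n+\rho_n(jy_n-jx_n),\qquad 1-\varepsilon/2\le\rho_n(\omega)\le1 .\tag{13}$$

Note that $\gamma_{1,n}=\max_{l\le n}\xi_l$ and $\gamma_{2,n}=\min_{l\le n}\xi_l$, and that every $\gamma_{i,n}$ lies between these two. In particular all these functions belong to $L^q(\mu)$.

**Theorem 4.1.** *Let $\{x_n\}$ and $\{y_n\}$ in $L^p(\mu)$ be related by* (12). *Suppose that for some $u\in L^p(\mu)$ and $b\ge0$,*
$$B_N:=b+\sum_{n<N}\big[D(u,x_n)-D(u,y_n)\big]\ge0\qquad\text{for all }N .$$
*Then the following hold:*

(i) $D(u,x_N)+B_N\le(1+\varepsilon)\big(D(u,x_0)+b\big)$ *for all $N$.*

(ii) $\int\sup_n\beta(u,jx_n)\,d\mu\le16\varepsilon^{-1}\big(D(u,x_0)+b\big)$.

(iii) *The sequences $\{x_n\}$ and $\{y_n\}$ converge dominatedly, hence in norm, to the same limit.*

*Proof.* Step 1. We prove a pointwise inequality. For $i\le k_n$ let $e_{i,n}=\gamma_{i,n+1}-\gamma_{i,n}$, so that $jy_n-\xi_{n+1}=\sum_{i\le k_n}\alpha_ie_{i,n}$. Convexity of $\beta(u,\cdot)$ gives
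$$\beta(u,jy_n)-\beta(u,\xi_{n+1})\ge(j^{-1}\xi_{n+1}-u)\sum_{i\le k_n}\alpha_ie_{i,n}$$
and
$$\beta(u,\gamma_{i,n})-\beta(u,\gamma_{i,n+1})\ge-(j^{-1}\gamma_{i,n+1}-u)\,e_{i,n}.$$
Multiply the second inequality by $\alpha_i$, sum over $i$, and add the first. The terms containing $u$ on the right cancel, and we obtain

$$\beta(u,\xi_{n+1})+\sum_{i\le k_n}\alpha_i\beta(u,\gamma_{i,n+1})+r_n\le\beta(u,jy_n)+\sum_{i\le k_n}\alpha_i\beta(u,\gamma_{i,n}),\tag{14}$$

where
$$r_n=\sum_{i\le k_n}\alpha_ie_{i,n}\big(j^{-1}\xi_{n+1}-j^{-1}\gamma_{i,n+1}\big).$$
Each term of $r_n$ is nonnegative by (3).

Step 2. We prove (i) and (ii). Consider the following sum of nonnegative terms:
$$G_N=D(u,x_N)+B_N+\sum_{i\le k_N}\alpha_i\int\beta(u,\gamma_{i,N})\,d\mu+\sum_{n<N}\int r_n\,d\mu .$$
Let $G'_{n+1}$ denote $G_{n+1}$ without the terms with $k_n<i\le k_{n+1}$. Integration of (14) gives $G'_{n+1}\le G_n$. Each omitted term equals $\alpha_iD(u,x_{n+1})$, which is at most $\alpha_iG'_{n+1}$. Since $G_0=(1+\alpha_1+\alpha_2)D(u,x_0)+b$,

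$$G_N\le\prod_{i\ge1}(1+\alpha_i)\,\big(D(u,x_0)+b\big)\le(1+\varepsilon)\big(D(u,x_0)+b\big).\tag{15}$$

This proves (i). By convexity,
$$\max_{n\le N}\beta(u,\xi_n)\le\beta(u,\gamma_{1,N})+\beta(u,\gamma_{2,N}).$$
As $\alpha_1\ge\alpha_2=\varepsilon/8$, assertion (ii) follows from (15) and monotone convergence. Since $|x_n|^p=|\xi_n|^q$, (4) now shows that $\sup_n|x_n|\in L^p(\mu)$.

Step 3. We prove (iii). For almost every $\omega$, both $R=\sup_n|\xi_n(\omega)|$ and $\sum_nr_n(\omega)$ are finite. Fix such an $\omega$ and an index $i\ge3$, and put
$$\delta=\min_{|s|\le R}\big[j^{-1}(s+1/i)-j^{-1}s\big]>0 .$$
By (3), $r_n\ge\alpha_i\delta|e_{i,n}|$ at $\omega$ whenever $k_n\ge i$. Hence $\{\gamma_{i,n}(\omega)\}_n$ converges. Since $|\xi_n-\gamma_{i,n}|\le1/i$ and $i$ is arbitrary, $\{\xi_n(\omega)\}$ converges. Thus $\{x_n\}$ converges dominatedly.

Finally, (13) gives $|jy_n-\xi_n|\le2|\xi_{n+1}-\xi_n|$. So $\{y_n\}$ converges dominatedly to the same limit. ∎

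Because (12) acts pointwise, the theorem can also be applied on the product of $\Omega$ with a probability space. For a random iteration, its hypothesis is therefore needed only in expectation.

Our second algorithm for problem (P) is

$$\begin{aligned}
&\tilde x_n=\operatorname*{argmin}_{v\in C}\{\lambda_nf(v)+D(v,x_n)\},\\
&H_n=\{v\in L^p(\mu):\phi(v,S\tilde x_n)\le\phi(v,\tilde x_n)\},\\
&y_n=\operatorname*{argmin}_{v\in H_n}D(v,\tilde x_n),\\
&x_{n+1}\text{ is given by (12)},\qquad n=0,1,2,\dots.
\end{aligned}\tag{16}$$

If $p=2$, $C=L^2(\mu)$ and $S=I$, this is (1) with the relaxation (13).

**Theorem 4.2.** *Assume* (P) *in $E=L^p(\mu)$, and let $\lambda_n>0$ and $\sum_n\lambda_n=\infty$. Then the sequences $\{x_n\}$, $\{\tilde x_n\}$ and $\{y_n\}$ generated by* (16) *converge dominatedly to the same point of $\Sigma$, and*

$$\sum_{n\ge0}\lambda_n\big(f(\tilde x_n)-f^*\big)\le(1+\varepsilon)\inf_{u\in\Sigma}D(u,x_0).\tag{17}$$

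*Proof.* Let $u\in\Sigma$. The set $H_n$ is closed and convex and contains $u$. Two applications of Lemma 2.3 show that (16) is well defined and that
$$D(u,x_n)-D(u,y_n)\ge\lambda_n\big(f(\tilde x_n)-f^*\big)+D(\tilde x_n,x_n)\ge0 .$$
Theorem 4.1 with $b=0$ gives (17) and the dominated convergence of $\{x_n\}$ and $\{y_n\}$ to some $\bar x$. It also shows that $\sum_n\beta(\tilde x_n,jx_n)$ is integrable.

By (4), $\sup_n|\tilde x_n|\in L^p(\mu)$. For almost every $\omega$, each cluster value $t$ of $\{\tilde x_n(\omega)\}$ satisfies $\beta(t,j\bar x(\omega))=0$, so $t=\bar x(\omega)$. Thus $\tilde x_n\to\bar x$ dominatedly, and $\bar x\in C$.

By (17), $\liminf_nf(\tilde x_n)=f^*$, whence $f(\bar x)=f^*$. Since $y_n\in H_n$, Lemma 2.2 gives $\bar x\in F(S)$. ∎

Theorem 4.1 also covers acceleration. On $L^2(\mu)$ let $f$ be proper, lower semicontinuous and convex, let $g$ be convex with $L$-Lipschitz gradient, $L>0$, and put $\Theta=f+g$. With $t_n=(n+2)/2$ and $z_0=x_0$, define

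$$\begin{aligned}
&w_n=(1-t_n^{-1})z_n+t_n^{-1}x_n,\\
&z_{n+1}=(I+L^{-1}\partial f)^{-1}\big(w_n-L^{-1}\nabla g(w_n)\big),\\
&y_n=z_n+t_n(z_{n+1}-z_n),\\
&x_{n+1}\text{ is given by (12)}.
\end{aligned}\tag{18}$$

With $x_{n+1}=y_n$ in the last line, this would be FISTA.

**Corollary 4.3.** *If $\Theta$ has a minimizer $u$, then the sequence $\{z_n\}$ generated by* (18) *converges dominatedly to a minimizer of $\Theta$, and*
$$\Theta(z_N)-\Theta(u)\le\frac{2(1+\varepsilon)L\|x_0-u\|^2}{(N+1)^2},\qquad N\ge1 .$$

*Proof.* By [6, Lemma 2.3], for every $v$,
$$\Theta(z_{n+1})\le\Theta(v)+\tfrac L2\big(\|v-w_n\|^2-\|v-z_{n+1}\|^2\big).$$
Take $v=(1-t_n^{-1})z_n+t_n^{-1}u$ and put $\delta_n=\Theta(z_n)-\Theta(u)$. Convexity gives
$$t_n^2\delta_{n+1}-t_n(t_n-1)\delta_n\le L\big[D(u,x_n)-D(u,y_n)\big],$$
where the second term on the left is absent for $n=0$. Since $t_n(t_n-1)\le t_{n-1}^2$, we obtain $B_N\ge t_{N-1}^2\delta_N/L\ge0$ with $b=0$. The estimate follows from Theorem 4.1(i).

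Moreover $z_N=\sum_{n<N}\frac{2(n+1)}{N(N+1)}y_n$, so $\{z_N\}$ converges dominatedly by Theorem 4.1(iii). The limit is a minimizer by lower semicontinuity. ∎

We next look for the best maximal inequality. A *chain* of length $N$ is a sequence $\kappa=(K_0,\dots,K_N)$ of nonempty closed convex sets with $K_0\supset\dots\supset K_N$. We write $K_\kappa=K_N$ and $\kappa|n=(K_0,\dots,K_{\min\{n,N\}})$. The following lemma converts a martingale inequality into a rule for the last line of (6).

**Lemma 4.4.** *Let $E$ be reflexive. Let $\Phi$ be a real function of finite sequences in $E$, convex and lower semicontinuous on each $E^{N+1}$, such that*
$$\|x_N\|^p\le\Phi(x_0,\dots,x_N)\le\Phi(x_0,\dots,x_N,x_{N+1}).$$
*Suppose that $\mathbb E\Phi(M_0,\dots,M_N)\le\Gamma^p\,\mathbb E\|M_N\|^p$ for all $E$-valued martingales. Then one can assign to every chain $\kappa$ a point $s(\kappa)\in K_\kappa$ so that, for all $N$ and all chains of length $N$,*

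$$\Phi\big(s(\kappa|0),\dots,s(\kappa|N)\big)\le\Gamma^p\operatorname{dist}(0,K_\kappa)^p.\tag{19}$$

*Proof.* Step 1. Let $\mathcal T$ be a finite set of chains closed under taking initial segments. For $\kappa\in\mathcal T$ choose a point $u_\kappa\in K_\kappa$ of least norm, and let $R=\max_\kappa\|u_\kappa\|$. The set
$$\mathcal S=\prod_{\kappa\in\mathcal T}\{x\in K_\kappa:\|x\|\le R\}$$
is convex and weakly compact. For $s\in\mathcal S$ let $g_\kappa(s)$ be the left side of (19) minus the right side. Each $g_\kappa$ is convex and weakly lower semicontinuous.

Let $\pi$ be a probability on $\mathcal T$, and let $\kappa$ be a random chain with law $\pi$. Then $M_n=\mathbb E[u_\kappa\mid(\kappa|n)]$ is a martingale, and $M_N=u_\kappa$ if $N$ is the largest length in $\mathcal T$. For $\sigma\in\mathcal T$ define
$$s(\sigma)=\mathbb E[u_\kappa\mid\sigma\text{ is an initial segment of }\kappa],$$
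with $s(\sigma)=u_\sigma$ if the condition has probability zero.

Chains are decreasing and their sets are convex, so $s\in\mathcal S$. Also $s(\kappa|n)=M_n$ almost surely whenever $n$ does not exceed the length of $\kappa$. Hence
$$\sum_\kappa\pi_\kappa g_\kappa(s)\le\mathbb E\Phi(M_0,\dots,M_N)-\Gamma^p\,\mathbb E\|M_N\|^p\le0 .$$
By the minimax theorem [13],
$$\min_{s\in\mathcal S}\max_{\kappa\in\mathcal T}g_\kappa(s)=\sup_\pi\min_{s\in\mathcal S}\sum_\kappa\pi_\kappa g_\kappa(s)\le0 .$$
Thus any finitely many of the inequalities (19) can be satisfied simultaneously.

Step 2. Inequality (19) forces $s(\kappa)$ to lie in the weakly compact set $\{x\in K_\kappa:\|x\|\le\Gamma\operatorname{dist}(0,K_\kappa)\}$, which is nonempty by Step 1. The product of these sets over all chains is compact, and each inequality (19) defines a closed subset of it. By Step 1 these subsets have the finite intersection property, so they have a common point. ∎

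**Theorem 4.5.** *Let $E$ be a reflexive function lattice with $\Delta_p(E)<\infty$. There is a rule $s$, depending only on $E$, $p$ and $\varepsilon$, with the following property. Let* (P) *and* (6) *refer to any equivalent smooth and locally uniformly convex norm, and take $x_{n+1}=s(K_0,\dots,K_{n+1})$ in* (6). *Then:*

(i) *The sequence $\{x_n\}$ converges dominatedly to a point of $\Sigma$, and in the lattice norm*
$$\Big\|\sup_n|x_n|\Big\|\le\big(\Delta_p(E)+\varepsilon\big)\operatorname{dist}(0,\Sigma).$$

(ii) *If $E=L^p(\mu)$, then also $\|V_r(\{x_n\})\|_p\le c(p,r,\varepsilon)\operatorname{dist}(0,\Sigma)$ for every $r>2$.*

*Proof.* Let $M$ be an $E$-valued martingale with filtration $(\mathcal G_n)$. Put
$$Y=\Big\|\max_{n\le N}|M_n|\Big\|,\qquad Z_n=\int V_3(M_0,\dots,M_n)\,d\nu .$$
With $M_{-1}=M_0$ and $Z_{-1}=0$, subadditivity of the variation gives
$$Z_N-Z_{n-1}\le\int\big(|M_n-M_{n-1}|+V_3(M_n,\dots,M_N)\big)\,d\nu .$$
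Apply Lemma 2.4 with $s=1$, for almost every $\omega$, on each atom of $\mathcal G_n$. This yields
$$\mathbb E[Z_N-Z_{n-1}\mid\mathcal G_n]\le(2+c_{3,1})\,\mathbb E[Y\mid\mathcal G_n].$$
By Lemma 2.5, $\mathbb EZ_N^p\le c\,\mathbb EY^p$ with $c$ depending only on $p$. Hence, for small $\eta>0$, Lemma 4.4 applies with $\Gamma=\Delta_p(E)+\varepsilon$ to
$$\Phi(x_0,\dots,x_N)=\Big\|\max_{n\le N}|x_n|\Big\|^p+\eta\,\|V_3(x_0,\dots,x_N)\|^p_{L^1(\nu)} .$$

The resulting rule assigns $0$ to the chain $(E)$, in agreement with $x_0=0$. Since $\Sigma\subset K_N$, we have $\Phi(x_0,\dots,x_N)\le\Gamma^p\operatorname{dist}(0,\Sigma)^p$ for all $N$. Let $N\to\infty$. Lemma 2.1 gives the maximal inequality, and $V_3(\{x_n\})$ is finite almost everywhere. So $\{x_n\}$ converges dominatedly, hence in norm. By Lemma 3.1 the limit belongs to $\Sigma$.

If $E=L^p(\mu)$, replace the second term of $\Phi$ by $\sum_{k\ge1}\eta_k\|V_{2+1/k}(x_0,\dots,x_N)\|_p^p$. By Lemma 2.4 with $s=p$ and Fubini's theorem, Lemma 4.4 applies with the same $\Gamma$ if the summable weights $\eta_k>0$ are small enough. Since $V_r$ decreases with $r$, both (i) and (ii) follow. ∎

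## 5. DIVERGENCE THEOREMS

Let $E$ be reflexive, and let $\mathcal F$ be the class of continuous convex functions $f:E\to\mathbb R$ which attain their minimum.

A *query* is a proper lower semicontinuous convex function $g$ which has bounded sublevel sets and is strictly convex on its domain. The *answer* consists of the minimizer $w$ of $f+g$, the value $f(w)$ and the set $\partial f(w)$. This includes all the proximal steps used above. It also includes the evaluation of $f$ and $\partial f$ at a given point, by taking for $g$ the indicator function of that point.

A *method* starts from $x_0=0$. At step $n\ge1$ it makes a query $g_n$ and then names $x_n$. Both are arbitrary deterministic functions of the answers received so far. An algorithm using finitely many queries per iteration is included by repeating its iterates. A method is *convergent* if, for every $f\in\mathcal F$, its iterates converge in norm to a minimizer.

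**Lemma 5.1.** *Fix a convergent method, and let $e\in E$ and $\ell\in E^*$ satisfy $\ell(e)=1$. Let $\ker\ell\supset A_1\supset A_2\supset\cdots$ be closed convex sets meeting the closed unit ball, and let $\eta_k>0$. Let $T_k\subset A_k$ be such that the limit of the method lies in $te+T_k$ whenever $f\in\mathcal F$, $t\in[0,1]$ and $\operatorname{argmin}f=te+A_k$.*

*Then there are $f\in\mathcal F$, $\tau\in[0,1]$ and $n_1<n_2<\cdots$ such that the iterates for $f$ satisfy*
$$\operatorname{dist}(x_{n_k},\tau e+T_k)\le\eta_k\quad\text{for all }k,\qquad\text{and}\qquad\operatorname{argmin}f=\tau e+\bigcap_kA_k .$$
*This remains true if $A_k$, $T_k$ and $\eta_k$ are chosen after $x_{n_1},\dots,x_{n_{k-1}}$ are known.*

*Proof.* We answer the queries in rounds $k=1,2,\dots$, beginning with $f_0=0$ and $I_0=[0,1]$.

Suppose that step $n$ belongs to round $k$, and let $v_n$ be the minimizer of $g_n$. Choose a closed interval $I_n\subset I_{n-1}$ of positive length at most $2^{-n}$ with $\ell(v_n)\notin I_n$. Put
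$$L_n=I_ne+A_k,\qquad f_n=\max\{f_{n-1},\ \sigma_n\operatorname{dist}(\cdot,L_n)^2\},$$
where $\sigma_n\in(0,1]$ is specified below. The sets $L_n$ are closed, convex and decreasing, and $v_n\notin L_n$. We give the answer corresponding to $f_n$, and denote its point by $w_n$.

We claim that $f_n(w_n)>0$. Otherwise $w_n\in L_n$, and so $0\le f_n\le\|\cdot-w_n\|^2$. Comparison of $w_n$ with $w_n+t(v_n-w_n)$ gives
$$0\le t^2\|v_n-w_n\|^2+t\big(g_n(v_n)-g_n(w_n)\big),\qquad0<t<1 .$$
Hence $g_n(w_n)\le g_n(v_n)$. So $w_n=v_n\notin L_n$, a contradiction.

We may therefore choose each $\sigma_n$ so small that
$$\sigma_n\big(\|w_l\|+\|e\|+2\big)^2\le\tfrac12f_l(w_l),\qquad1\le l<n .$$
Put $f=\sup_nf_n$. Every $L_n$ contains a point of norm at most $1+\|e\|$. Thus $f$ is convex and bounded on bounded sets, hence continuous. It coincides with $f_l$ on the neighbourhood
$$\{x:\|x-w_l\|<1,\ f_l(x)>f_l(w_l)/2\}$$
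of $w_l$. By convexity, all the answers given are the correct answers for $f$. The zero set of $f$ is $\bigcap_nL_n$, which is nonempty by reflexivity. So $f\in\mathcal F$. Let $\{\tau\}=\bigcap_nI_n$.

It remains to say when a round ends. Round $k$ ends at its first step $n=n_k$ for which $\operatorname{dist}(x_n,te+T_k)\le\eta_k$ for all $t\in I_n$. If it never ended, the function just constructed would have $\operatorname{argmin}f=\tau e+A_k$, and $x_n$ would converge to a point of $\tau e+T_k$. Since the lengths of $I_n$ tend to zero, the round would then end after all. So every round ends, and the assertions follow. ∎

**Theorem 5.2.** *Suppose that a method in $L^2[0,1]$ converges in norm, for every $f\in\mathcal F$, to the minimizer nearest to $x_0=0$. Then there is $f\in\mathcal F$ for which its iterates diverge almost everywhere.*

*Proof.* Take $\varphi_i$ and $a_i$ from Lemma 2.6. Let $e=\varphi_0$, $\ell=\langle\cdot,\varphi_0\rangle$, $\eta_k=2^{-k}$ and
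$$A_k=\{x\in\ker\ell:\langle x,\varphi_i\rangle=a_i,\ 1\le i\le k\},\qquad s_k=\sum_{i=1}^ka_i\varphi_i .$$
The point of $te+A_k$ nearest to $0$ is $te+s_k$, so Lemma 5.1 applies with $T_k=\{s_k\}$. It yields $\sum_k\|x_{n_k}-\tau e-s_k\|<\infty$. Hence $x_{n_k}-s_k\to\tau e$ almost everywhere, while $\{s_k\}$ diverges almost everywhere. ∎

In particular, the algorithms of [11, 17, 18, 28] which converge to the nearest solution can diverge almost everywhere. This happens already with exact proximal steps, $C=E=L^2[0,1]$ and $S=I$.

**Theorem 5.3.** *Let $X\ne\{0\}$ be a reflexive function lattice and let $E=L^p([0,1];X)$. Then the following hold:*

(i) *There is a method whose iterates converge dominatedly to a minimizer for every $f\in\mathcal F$ if and only if $\Delta_p(X)<\infty$.*

(ii) *In that case $\Delta_p(X)$ is the infimum of the constants $\Gamma$ for which some convergent method satisfies*
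$$\Big\|\sup_n|x_n|\Big\|\le\Gamma\operatorname{dist}(0,\operatorname{argmin}f),\qquad f\in\mathcal F .$$
*For $E=L^p[0,1]$ this infimum is $p/(p-1)$.*

(iii) *For every convergent method in $L^p[0,1]$ there is $f\in\mathcal F$ with $V_2(\{x_n\})\notin L^p[0,1]$.*

*Proof.* Step 1. If $\Delta_p(X)<\infty$, apply (5) and Theorem 4.5 with $C=E$ and $S=I$. This gives the sufficiency in (i) and the upper bound in (ii).

For the remaining assertions fix a convergent method. By Lemma 2.1, every method as in (i) is convergent. Choose disjoint intervals $U_0,U_1,\dots$ of positive length in $[0,1]$. Choose $e$ supported in $U_0$, and $\ell$ depending only on restrictions to $U_0$, with $\ell(e)=1$. We use Lemma 5.1 with $T_k=A_k$, where $A_k$ consists of the elements of $\ker\ell$ satisfying all constraints imposed so far.

Let $\Psi(a_0,\dots,a_N)$ denote either $\max_k|a_k|$ or, when $X=\mathbb R$, the variation $V_2(a_0,\dots,a_N)$. In both cases $\|\Psi(\cdot)\|_X$ is a seminorm bounded by $2\sum_k\|a_k\|_X$, and $\Psi$ does not increase on passing to a subsequence.

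Step 2. Let $U$ be one of $U_1,U_2,\dots$, let $(M_0,\dots,M_N)$ be an $X$-valued martingale, and let $\eta>0$. We describe a block of $N+1$ rounds, with tolerance $\eta$ and constraints only on $U$. The iterates $z_0,\dots,z_N$ which end these rounds will satisfy

$$\|\Psi(z_0,\dots,z_N)\|_E\ge\big(|U|\,\mathbb E\|\Psi(M_0,\dots,M_N)\|_X^p\big)^{1/p}-4(N+1)\eta .\tag{20}$$

Let $\mathcal P_0,\dots,\mathcal P_N$ be the partitions generating the filtration, with null atoms removed. We construct successively finer partitions $\{U_P:P\in\mathcal P_k\}$ of $U$ with $|U_P|=\mathbb P(P)|U|$. For $k=0$ any such partition will do. In the round with index $k$ we impose

$$\frac1{|U_P|}\int_{U_P}x(t)\,dt=M_k(P),\qquad P\in\mathcal P_k .\tag{21}$$

The function equal to $M_k(P)$ on each $U_P$, and to $0$ outside $U$, satisfies (21) and the earlier constraints of the block. Its norm is at most

$$\big(|U|\,\mathbb E\|M_N\|_X^p\big)^{1/p}.\tag{22}$$

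When the round ends, $1_Uz_k$ is within $\eta$ of the set of functions supported in $U$ that satisfy (21). Simple functions are dense in this set, as one sees by approximating and then correcting the finitely many averages. Choose a simple function $s_k$ in the set with $\|s_k-1_Uz_k\|\le2\eta$.

If $k<N$, divide each $U_P$ into the finitely many cells on which $s_0,\dots,s_k$ are all constant. Split each cell in the proportions $\mathbb P(P')/\mathbb P(P)$, where $P'\in\mathcal P_{k+1}$ and $P'\subset P$. Let $U_{P'}$ be the union of the pieces belonging to $P'$. Then $(s_0,\dots,s_k)$ has the same normalized distribution on $U_{P'}$ as on $U_P$.

By induction, the average of $s_k$ over $U_P$ is $M_k(P)$ for every $k\le N$ and every $P\in\mathcal P_N$. Jensen's inequality on each of these sets gives
$$\int_U\|\Psi(s_0(t),\dots,s_N(t))\|_X^p\,dt\ge|U|\,\mathbb E\|\Psi(M_0,\dots,M_N)\|_X^p .$$
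Since $\|s_k-1_Uz_k\|\le2\eta$, inequality (20) follows.

Step 3. Let $0<\Gamma<\Gamma'<\Delta_p(X)$, and let $\Psi$ be the maximum. Take $e$ so small that $\Gamma(1+\|e\|)\le\Gamma'$. For $U=U_1$, choose $M$ and $\eta$ so that (22) equals $1$ and the right side of (20) exceeds $\Gamma'$. Use this one block, and keep $A_k$ constant afterwards. The function given by Lemma 5.1 has $\operatorname{dist}(0,\operatorname{argmin}f)\le1+\|e\|$, and so
$$\Big\|\max_k|z_k|\Big\|>\Gamma'\ge\Gamma\operatorname{dist}(0,\operatorname{argmin}f).$$
This proves (ii).

Step 4. Suppose that $\mathbb E\|\Psi(M)\|^p/\mathbb E\|M_N\|^p$ is unbounded over all martingales. This is so for the maximum if $\Delta_p(X)=\infty$, and for $V_2$ by Lemma 2.4. Use one block on each $U_l$, $l=1,2,\dots$, in succession. In the $l$-th block let (22) equal $2^{-l}$, and let the right side of (20) exceed $l$.

All the sets $A_k$ then meet the unit ball. Lemma 5.1 yields a single $f\in\mathcal F$ for which $\sup_N\|\Psi(x_0,\dots,x_N)\|_E=\infty$. This proves the necessity in (i), and (iii). ∎

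By results of Bourgain [9] and Rubio de Francia [27] (see also [32]), a reflexive Köthe function space $X$ has the UMD property, that is, unconditionality of martingale differences, if and only if $X$ and $X^*$ both have the Hardy–Littlewood property. There are superreflexive Köthe spaces without UMD [8, 24]. For such a space, Theorem 5.3(i) fails to provide a method either for $X$ or for $X^*$, and it shows that none exists. We obtain the following.

**Corollary 5.4.** *A reflexive Köthe function space $X$ has the UMD property if and only if each of $L^2([0,1];X)$ and $L^2([0,1];X^*)$ admits a method converging dominatedly to a minimizer for all $f\in\mathcal F$. There is a function lattice, uniformly convex and uniformly smooth in an equivalent norm, which admits no such method.*

In that lattice, convergence in norm and almost everywhere can still be forced, by Theorem 3.2. We have proved the necessity of the Hardy–Littlewood property only for spaces of the form $L^p([0,1];X)$, and we do not know whether it holds for every reflexive function lattice.

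## REFERENCES

1. J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, A stochastic view of optimal regret through minimax duality, In: *Proc. 22nd Conference on Learning Theory*, 2009.
2. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, *Ann. Appl. Probab.*, **23** (2013), 1494-1505.
3. C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta and Y. T. Lee, A nearly-linear bound for chasing nested convex bodies, arXiv:1806.08865.
4. H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248-264.
5. H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.
6. A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183-202.
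7. R. I. Boţ, J. Fadili and D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.
8. J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, *Ark. Mat.*, **21** (1983), 163-168.
9. J. Bourgain, Extension of a result of Benedek, Calderón and Panzone, *Ark. Mat.*, **22** (1984), 91-95.
10. D. L. Burkholder, Semi-Gaussian subspaces, *Trans. Amer. Math. Soc.*, **104** (1962), 123-131.
11. L. C. Ceng, S. Huang and Y. C. Liou, Hybrid proximal point algorithms for solving constrained minimization problems in Banach spaces, *Taiwanese J. Math.*, **13** (2009), 805-820.
12. C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B*, North-Holland, Amsterdam, 1982.
13. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42-47.
14. *FISTA converges only weakly*, preprint, arXiv:2612.10287.
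15. J. García-Cuerva, R. Macías and J. L. Torrea, The Hardy–Littlewood property of Banach lattices, *Israel J. Math.*, **83** (1993), 177-201.
16. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403-419.
17. S. Kamimura and W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, *J. Approx. Theory*, **106** (2000), 226-240.
18. S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2002), 938-945.
19. B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, Amer. Math. Soc., Providence, 1989.
20. D. Lépingle, La variation d'ordre $p$ des semi-martingales, *Z. Wahrsch. Verw. Gebiete*, **36** (1976), 295-316.
21. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.
22. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
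23. J. Qian, The $p$-variation of partial sum processes and the empirical process, *Ann. Probab.*, **26** (1998), 1370-1383.
24. Y. Qiu, On the UMD constants for a class of iterated $L_p(L_q)$ spaces, *J. Funct. Anal.*, **263** (2012), 2409-2429.
25. A. Rakhlin and K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities, In: *Proc. 30th Conference on Learning Theory*, 2017.
26. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877-898.
27. J. L. Rubio de Francia, Martingale and integral transforms of Banach space valued functions, In: *Probability and Banach Spaces*, Lecture Notes in Math. 1221, Springer, Berlin, 1986, pp. 195-222.
28. M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Programming*, **87** (2000), 189-202.
29. E. M. Stein, On the maximal ergodic theorem, *Proc. Nat. Acad. Sci. U.S.A.*, **47** (1961), 1894-1897.
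30. W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276-286.
31. S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37** (1971), 173-180.
32. M. Veraar and I. Yaroslavtsev, Pointwise properties of martingales with values in Banach function spaces, In: *High Dimensional Probability VIII*, Birkhäuser, Cham, 2019.
33. A. Visintin, *Differential Models of Hysteresis*, Springer, Berlin, 1994.
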